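# A Quasi-Polynomial Real-Number Algorithm for Convex Quadratic Programming, with Exact Active Set Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is given that solves a convex quadratic program with $n$ variables and $m$ inequality constraints exactly, or reports that it has no solution, in $(m+n)^{O(\log(m+n))}$ arithmetic operations and comparisons. The data may be arbitrary real numbers, and they do not enter the bound. Neither nondegeneracy nor strict feasibility is assumed. The result extends to all monotone linear complementarity problems. For feasible, strictly convex programs, randomized constraint reduction makes the expected cost nearly linear in $m$. Operations are counted at unit cost; no bound on the bit length of intermediate numbers is claimed.

## 1 Introduction

This paper concerns the exact solution of the convex quadratic program
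$$\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax\ge b,\tag{P}$$
where $H$ is symmetric positive semi-definite and $A\in\mathbb R^{m\times n}$. Its solutions are characterized by the KKT system
$$Hx+c-A^T\lambda=0,\qquad s=Ax-b,\qquad s^T\lambda=0,\qquad s,\lambda\ge0.$$
Write $x=x^+-x^-$ and $z'=(x^+,x^-,\lambda)$. The system becomes a linear complementarity problem of order $N=2n+m$,
$$z''=Mz'+q,\qquad z=(z',z'')\ge0,\qquad z'^Tz''=0,\tag{LCP}$$
with
$$M=\begin{pmatrix}H&-H&-A^T\\-H&H&A^T\\A&-A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-c\\-b\end{pmatrix}.$$
This problem is *monotone*: $v^TMv\ge0$ for every $v$. No other property of $M$ is used below.

Constraint-reduced interior-point methods save work by predicting which constraints are active. Building on [10], Laiu and Tits [19] proposed a selection rule whose working set eventually equals the optimal active set, under nondegeneracy assumptions. Their analysis does not bound the time this takes. It leads to a basic question: how much work does exact identification require, in terms of $m$ and $n$ alone?

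The classical polynomial-time methods [17, 18] do not answer this question, because their operation counts grow with the bit length of the data. For $H=0$, the existence of a polynomial bound is Smale's ninth problem [24]. Bounds that depend on the matrices but not on $b$ and $c$ are known for linear programs [25, 26] and for certain quadratic programs [8, 14]. Polynomial bounds are also known for special classes of linear programs [9]. Following the central path can take exponentially many steps [1]. For unrestricted data, the best earlier bounds for (P) that I know of come from randomized pivoting [12, 16, 21]. They are exponential in roughly the square root of the problem dimension.

It is shown here that $N^{O(\log N)}$ deterministic operations suffice in the real-number model [2]. The algorithm does not follow the central path. It searches directly for the orders of magnitude of the coordinates of a distant central point. There are three ingredients.

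* A recursive search locates a hidden point from advice that is reliable only for the coordinates with the largest positive and negative errors. Its pattern, many calls under a tightened size promise and one call under the original promise, is that of Parys's algorithm for parity games [22], which followed [4]. A related search problem is solved in [5] with polynomially many queries, but without an efficient way of choosing them.
* A single quadratic cone supplies such advice for the central path of any monotone problem. The test is in the spirit of Chubanov's rescaling method for linear systems [6].
* The magnitudes of all quotients of subdeterminants of the data are generated, up to a factor of two, by polynomially many of them. The algorithm discovers generators as it needs them and compresses their logarithms by the technique of Frank and Tardos [11]. This removes all dependence on the data.

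Searches of the first kind also arise in mean-payoff and stochastic games. A recursion of this type, and its consequence for linear programs, may appear in recent work that I have not been able to consult. I therefore claim no priority for Theorem 1 or for the case $H=0$. The contribution claimed is the bound for convex quadratic programs and monotone complementarity problems.

Section 2 develops the algorithm and states its properties, and Section 3 concludes. The theorems are proved in two appendices.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. *Polynomial* means $N^{O(1)}$, and $N\ge2$. Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm. For $j\in\{1,\dots,2N\}$, the complementary index $j\pm N$ is written $\bar j$. A vector $z\ge0$ with $z''=Mz'+q$ is *feasible*. For a weight vector $\alpha$, put $\alpha(U)=\sum_{i\in U}\alpha_i$. Polynomial-time algorithms on rational data of polynomial bit length are simulated with polynomially many operations.

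## 2 A Search-Based Algorithm

### 2.1 The Central Path and Scaled Numbers

The following assumption is removed in Section 2.5.

**Assumption 1.** A feasible $z^0$ and a number $\mu_0>0$ are given with $\mu_0\le z^0_jz^0_{\bar j}\le3\mu_0$ for all $j$.

For each real $\ell$ there is then a unique feasible $z(\ell)$ with $z_j(\ell)z_{\bar j}(\ell)=2^\ell$ for all $j$ [17]. Put $\xi_j(\ell)=\log z_j(\ell)$ and $\ell_0=\log\mu_0$. If $z''=Mz'+q$, monotonicity gives $(z'-z'(\ell))^T(z''-z''(\ell))\ge0$, that is,
$$\sum_{j=1}^{2N}\frac{z_j}{z_j(\ell)}\le N+2^{-\ell}z'^Tz''.\tag{1}$$

**Lemma 1.** (i) Suppose that $z$ is feasible and that $y_j+y_{\bar j}=\ell$ and $|\log z_j-y_j|\le e$ for all $j$. Then $\|\xi(\ell)-y\|\le3e+\log 2N$.

(ii) If $|\ell-\ell'|\le3$, then $\|\xi(\ell)-\xi(\ell')\|\le\log9N$.

*Proof.* In (i), the right side of (1) is at most $2N2^{2e}$. Hence $\xi_j(\ell)\ge y_j-3e-\log2N$. The same inequality for $\bar j$ gives the upper bound. For (ii), apply (1) to $z(\ell')$, then exchange $\ell$ and $\ell'$. ∎

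Logarithms are handled symbolically. A *form* is an expression $\sum_ik_i\log r_i$, with stored positive reals $r_i$ and rational $k_i$. Every form below has polynomially many terms, with coefficients of polynomial bit length. Its sign is found in polynomially many operations by clearing denominators and comparing two products computed by repeated squaring.

A *scaled number* is an expression $r2^y$, with $r$ a stored real and $y$ a form. Scaled numbers can be multiplied, divided and compared. By bisection, one of modulus at most $2^\beta$ can be approximated within $2^{-\beta}$ by a rational, at cost polynomial in $N$ and $\beta$. They are never added exactly.

**Lemma 2.** Let a basis of an $r$-dimensional subspace of $\mathbb R^{O(N)}$ be given, together with a form $y_j$ for each coordinate. In polynomially many operations one can find a set $B$ of $r$ coordinates and a basis matrix $T$, with columns indexed by $B$, such that the rows of $T$ in $B$ form the identity and
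$$\tilde T_{jk}:=T_{jk}2^{y_k-y_j}\quad\text{satisfies}\quad|\tilde T_{jk}|\le2^r.$$

*Proof.* Process the columns in order. In each one, pivot on an entry whose modulus times $2^{-y_j}$ is largest, normalize that entry to 1, and clear its row in the later columns. After scaling, all entries have modulus at most 1, and the pivot rows $B$ form a unit triangular matrix. The columns of its inverse have 1-norm at most $2^r$. Multiplying by the corresponding unscaled inverse gives $T$. ∎

### 2.2 A Class of Labeling Rules

Let $p\in\mathbb R^\nu$ be unknown and let $\theta\ge1$. A *labeling rule* returns a set $J(u)\subseteq\{1,\dots,\nu\}$ for each rational vector $u$.

**Condition LR.** For all $u$ and $i$:

(i) $i\in J(u)$ if $p_i-u_i\ge\max\{\theta,\ \max_j(p_j-u_j)-1\}$;

(ii) $i\notin J(u)$ if $u_i-p_i\ge\max\{\theta,\ \max_j(u_j-p_j)-1\}$.

Such a rule justifies a step of constant length toward $p$. The next procedure produces labels that justify a step of length proportional to $w$. Its arguments $\alpha,\beta\in\mathbb R^\nu$ are positive weights.

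**Procedure LABEL$(u,w,\alpha,\beta)$.**

**Step 1.** If $w\le1$, return $J(u)$. If $\alpha_i\beta_i>1$ for all $i$, return $\{i:\alpha_i\le1\}$. Otherwise set $v:=u$.

**Step 2.** Compute $J:=\mathrm{LABEL}(v,w/32,\frac87\alpha,\beta)$. Add $w/32$ to each $v_i$ with $i\in J$ and $v_i<u_i+3w$. Repeat until $v$ does not change. Then set $S^+:=\{i:v_i\ge u_i+2w\}$.

**Step 3.** Compute $J:=\mathrm{LABEL}(v,w/32,\alpha,\frac87\beta)$. Subtract $w/32$ from each $v_i$ with $i\notin J$ and $v_i>u_i-3w$. Repeat until $v$ does not change. Then set $S^-:=\{i:v_i\le u_i-2w\}$.

**Step 4.** Compute $J':=\mathrm{LABEL}(v,w/2,\alpha,\beta)$.

**Step 5.** Let $(\alpha'_i,\beta'_i)$ be $(\alpha_i/2,\,4\beta_i)$ for $i\in J'$ and $(4\alpha_i,\,\beta_i/2)$ for $i\notin J'$. Compute $J'':=\mathrm{LABEL}(u,w,\alpha',\beta')$. Return $(J''\cup S^+)\setminus S^-$.

**Procedure SEARCH$(R)$.** Set $u:=0$. While $R\ge16\theta$, do the following.

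1. Let $w$ be the largest power of two not exceeding $R/16$.
2. Compute $J:=\mathrm{LABEL}(u,w,\mathbf 1/\nu,\mathbf 1/\nu)$.
3. Increase $u_i$ by $w/2$ for $i\in J$, decrease it by $w/2$ for $i\notin J$, and set $R:=R-w/2$.

Then return $u$.

**Theorem 1.** Let $\nu,R\ge2$. Whatever the rule returns, SEARCH$(R)$ stops after $(\nu\log R)^{O(\log\nu)}$ operations and calls to the rule. All calls are at points of $\frac1{16}\mathbb Z^\nu$ of norm $O(R)$. If Condition LR holds and $\|p\|\le R$, the output satisfies $\|u-p\|\le16\theta$.

The proof is in Appendix A.

### 2.3 Labels for the Central Path

Introduce a homogenizing coordinate $\tau$, with index 0, and a coordinate $\sigma$ that bounds the complementarity gap. Define
$$V=\{(\tau,z):z''=Mz'+\tau q\},\qquad\Phi(\tau,z,\sigma)=z'^Tz''-\tau\sigma,$$
$$\mathcal K=\operatorname{cl}\{(\tau,z,\sigma)\in V\times\mathbb R:\ \tau>0,\ \Phi\le0\}.$$
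Given forms $\ell,y_1,\dots,y_{2N}$, let $\tilde{\mathcal K}$ be this cone in the coordinates $\tau$, $\tilde z_j=2^{-y_j}z_j$ and $\tilde\sigma=2^{-\ell}\sigma$. However extreme the scaling, the cone has a well-conditioned description.

**Lemma 3.** There are numbers $\omega_k\ge0$ and a matrix $G$ with $2^{-O(N)}\|a\|\le\|Ga\|\le2^{O(N)}\|a\|$ such that
$$\tilde{\mathcal K}=\Big\{Ga:\ a_0\ge\Big(\sum_{k=1}^{N+1}\omega_ka_k^2\Big)^{1/2}\Big\}.$$
The entries of $G$ and the numbers $\min\{\omega_k,2^\beta\}$ can be approximated within $2^{-\beta}$ at cost polynomial in $N$ and $\beta$.

*Proof.* On $V\times\mathbb R$, the quadratic function $\Phi$ is nonnegative when $\tau=0$ and takes negative values elsewhere. It therefore has exactly one negative eigenvalue. The set $\{\Phi<0\}$ has two components, distinguished by the sign of $\tau$, and $\mathcal K$ is the closure of the one with $\tau>0$.

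Apply Lemma 2 to $V\times\mathbb R$. Let $F$ be the matrix of $\Phi$ in the basis $T$. In the scaled basis $\tilde T$ its matrix is $EFE$, where $E$ is a diagonal matrix of scaled numbers.

Perform symmetric elimination on $EFE$ with complete pivoting, as in [3]. Let $\rho$ be the largest modulus in the remaining submatrix, and stop if $\rho=0$. If some diagonal entry has modulus at least $\rho/2$, use it as a $1\times1$ pivot. Otherwise use a principal $2\times2$ block with off-diagonal entry $\pm\rho$. Such a block has eigenvalues of opposite signs, with moduli in $[\rho/2,3\rho/2]$.

All multipliers have modulus at most 2, so the change of basis and its inverse have norm $2^{O(N)}$. Elimination commutes with diagonal scaling. The arithmetic is therefore done on $F$ and $T$, and $E$ is used only in comparisons.

The result is block diagonal. Exactly one block has a negative eigenvalue, and all others are nonnegative scalars. If the exceptional block is $2\times2$, diagonalize it by a rotation. Its eigenvalues are well separated, so the rotation can be approximated as required. Dividing by the modulus of the negative eigenvalue gives $-a_0^2+\sum_k\omega_ka_k^2$.

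It remains to choose the sign of $a_0$. Using the unscaled exceptional block, compute a vector in its span with $\Phi<0$, and orient it so that $\tau>0$. Its coordinates satisfy $|a_0|\ge\|a\|/2$. After normalizing it by a scaled number, a constant-precision approximation reveals the sign of $a_0$. Change the sign of column 0 of $G$ if needed. ∎

**Proposition 1.** Let forms $\ell,y_1,\dots,y_{2N}$ be given, and put $\zeta_j=2^{-y_j}z_j(\ell)$. Without knowledge of $z(\ell)$, one can compute in polynomially many operations a set $J$ such that

(i) $i\in J$ if $\zeta_i\ge1$ and $\zeta_i\ge\frac18\max_j\zeta_j$;

(ii) $i\notin J$ if $\zeta_i\le1/(4N)$ and $\zeta_i\le8\min_j\zeta_j$.

*Proof.* Consider the box
$$X_i=\{0\le\tau\le1,\ \ 0\le\tilde\sigma\le N,\ \ 0\le\tilde z_j\le8\text{ for all }j,\ \ \tilde z_i=1\}.$$
In case (i), the point $(1,\zeta,N)/\zeta_i$ lies in $\tilde{\mathcal K}\cap X_i$.

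In case (ii), consider the linear function
$$\sum_j\frac{\zeta_i}{\zeta_j}\tilde z_j-\zeta_i(N\tau+\tilde\sigma).$$
It is nonpositive on $\tilde{\mathcal K}$, by (1) applied to $z/\tau$. It is at least $1/2$ on $X_i$, and its coefficients have 1-norm at most $17N$. Hence $\operatorname{dist}(\tilde{\mathcal K},X_i)\ge1/(34N)$.

To distinguish the two cases, choose $Y=2^{O(N)}$ so that $Ga\in X_i$ implies $\|a\|\le Y$. Let $G'$ approximate $G$ entrywise within $2^{-\beta}$. Let $\omega'_k\ge0$ approximate $\min\{\omega_k,2^\beta\}$ from below within $2^{-\beta}$. Set
$$D=\Big\{a:\|a\|\le Y,\ a_0\ge\Big(\sum_k\omega'_ka_k^2\Big)^{1/2}\Big\}.$$
This set contains every $a$ with $Ga\in\tilde{\mathcal K}\cap X_i$. Conversely, each $a\in D$ is within $O(NY2^{-\beta/2})$ of a point of the cone defined by $\omega$. To see this, set $a_k$ to zero where $\omega_k>2^\beta$, and increase $a_0$ by $\sqrt{N+1}\,Y2^{-\beta/2}$.

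For a suitable $\beta=O(N)$, the minimum of $\operatorname{dist}(G'a,X_i)$ over $D$ is thus at most $1/(200N)$ in case (i) and at least $1/(50N)$ in case (ii). This is a convex problem with rational data of polynomial bit length, and $D$ contains a ball of radius $2^{-O(N)}$. The ellipsoid method [15] separates the two cases in polynomial time. ∎

### 2.4 The Algorithm

Theorem 1 and Proposition 1 already locate $\xi(\ell)$, but at a cost that depends on its size. Two further devices, rulers and charts, remove that dependence.

**Rulers.** For a vector $g$ of $k$ forms and a positive integer $C$, both $k$ and $C$ being polynomial, put
$$\Sigma(g,C)=\{a^Tg+e:\ a\in\mathbb Z^k,\ \|a\|_1\le C,\ e\in[-C,C]\}.$$

**Lemma 4.** Let $K=6N+3$. In polynomially many operations one can compute forms $\gamma_1,\dots,\gamma_r$ with $\gamma_r=1$, and positive integers $h_1,\dots,h_r$ of polynomial bit length with $h_r\ge C$, such that

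(i) $\gamma_l\ge4Kh_{l+1}\gamma_{l+1}$ for $l<r$;

(ii) every element of $\Sigma(g,C)$ is within 1 of $\operatorname{val}(t):=\sum_lt_l\gamma_l$ for some $t\in\mathbb Z^r$ with $|t_l|\le h_l$ for all $l$.

The proof is in Appendix B. Call these data a *ruler* for $(g,C)$, and write $\mathcal B_c=\{t\in\mathbb Z^r:|t_l|\le ch_l\text{ for all }l\}$. Define integers $\hat\gamma_r=1$ and $\hat\gamma_l=4Kh_{l+1}\hat\gamma_{l+1}$, and put $\operatorname{code}(t)=\sum_lt_l\hat\gamma_l$. Codes have polynomial bit length. By (i),
$$\text{on }\mathcal B_K,\text{ both }\operatorname{val}(t)\text{ and }\operatorname{code}(t)\text{ have the sign of the first nonzero }t_l.\tag{2}$$
In particular, both functions order $\mathcal B_3$ lexicographically, so that set can be searched by bisection.

A rational vector $u\in\mathbb Q^{2N}$ is *decoded* as follows. Put $u_0=0$. For distinct $i,j\in\{0,\dots,2N\}$, let $t^{ij}$ be the element of $\mathcal B_3$ with the least code not below $u_i-u_j$, if there is one, and impose
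$$y_i-y_j\le\operatorname{val}(t^{ij}).\tag{3}$$
Around a simple cycle, the vectors $t^{ij}$ sum to an element of $\mathcal B_K$ with nonnegative code. By (2), its value is nonnegative too. The Bellman–Ford method therefore gives forms $y(u)$ that satisfy (3) and have $y_0=0$.

**Charts.** Fix $\theta=\lceil\log8N\rceil$ and $\kappa=2^{17\theta+1}$. Let $\eta$ be the largest power of two not exceeding $1/(2(N+1)\kappa^2)$. To *attempt a chart* at given forms $(\ell,y)$, proceed as follows.

1. Put $y_0=0$, and replace $y_{j+N}$ by $\ell-y_j$ for $1\le j\le N$.
2. Apply Lemma 2 to $V$, obtaining $B$ and $T$.
3. Round each $\tilde T_{jk}$ down to a multiple $\bar T_{jk}$ of $\eta$.
4. By rational linear programming [15], look for $\pi\in\mathbb Q^B$ with $1/\kappa\le(\bar T\pi)_j\le\kappa$ for $j=0,\dots,2N$.

If $\pi$ exists, the attempt *succeeds*, and $(B,T,\bar T,\pi)$ is a *chart at level* $\ell$. The chart remains informative at every scaling $y'$ with
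$$\big|T_{jk}2^{y'_k-y'_j}-\bar T_{jk}\big|\le\eta\qquad(j\notin B,\ k\in B).\tag{4}$$
Each nonzero $T_{jk}$ contributes at most two difference constraints to (4).

Form a directed graph on $\{0,\bar0,1,\dots,2N\}$, where $\bar0$ is a new vertex complementary to 0. For each constraint $y'_k-y'_j\le d$ arising from (4), include arcs $j\to k$ and $\bar k\to\bar j$, both of length $d$. The *floor* of the chart is minus the length of a shortest path from $\bar0$ to 0. If there is no such path, the floor is $-\infty$ and the chart is *terminal*.

Lemma 6 in Appendix B shows that a terminal chart yields an exact solution. Together with Lemma 1(i), it also shows that the attempt at $(\ell_0,\log z^0)$ succeeds.

**Procedure PROBE$(\ell;g,C)$.** Build a ruler for $(\frac12(g,\ell),C)$. Run SEARCH with $\nu=2N$ and $R=\max_{\mathcal B_1}\operatorname{code}$, taking for $J(u)$ the set that Proposition 1 gives at $(\ell,y(u))$. With the output $u$, attempt a chart at $(\ell,y(u))$.

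In the next statement, $C_0$ is a sufficiently large absolute integer constant.

**Algorithm SCAN.**

**Initialization.** Compute a chart at level $\ell_0$. Let $g$ be the empty list.

**Step 1.** Put $C:=C_0N(N+k)$, where $k$ is the length of $g$, and build a ruler for $(g,C)$. Consider, without writing it out, the decreasing list that consists of $\ell_0$, the values $\operatorname{val}(t)<\ell_0$ with $t\in\mathcal B_1$, and $-\infty$.

**Step 2.** Count $\ell_0$ as a success and $-\infty$ as a failure. Test other entries with PROBE. By bisection on positions in the list, find adjacent entries $\ell_a>\ell_b$ with a success at $\ell_a$ and a failure at $\ell_b$.

**Step 3.** If the chart at $\ell_a$ is terminal, return the solution it yields. Otherwise append $\log|T_{jk}|$ to $g$ for every nonzero entry of its matrix $T$, and go to Step 1.

Success need not be monotone along the list. The bisection only keeps a success at its upper end and a failure at its lower end.

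### 2.5 Extension: No Starting Point

For $\Lambda>0$, use the artificial problem of [17], which has one more complementary pair $(\phi,\psi)$:
$$z''=Mz'+\phi\mathbf 1+q,\qquad\psi=\Lambda-\mathbf 1^Tz'.\tag{5}$$
This problem is monotone. It satisfies Assumption 1 at the point where $\psi$ and all entries of $z'$ equal $\Lambda/(N+1)$, and $\phi=2\|Mz'+q\|+1$.

Start with $\Lambda=4$ and solve (5) by Algorithm SCAN. If $\phi=0$, the result solves (LCP). Otherwise regard $\Lambda$ as one more nonnegative variable in the equations (5). While the columns in the support of the current point are linearly dependent, do the following.

1. Take a nonzero kernel vector $\delta$ supported on those columns.
2. Orient it so that $\delta_\Lambda\ge0$, and so that it has a negative entry if $\delta_\Lambda=0$.
3. If $\delta\ge0$, stop and report that (LCP) has no solution. Otherwise move along $\delta$ until a coordinate vanishes.

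Unless it stops, this loop ends at a basic solution whose $\Lambda$-coordinate $\Lambda'$ is at least $\Lambda$. Restart with $\Lambda:=(\Lambda')^3$.

### 2.6 Complexity Properties

The following results are proved in Appendix B.

**Theorem 2.** Suppose that (LCP) is monotone and Assumption 1 holds. Then Algorithm SCAN returns an exact solution after $O(N^2\log N)$ iterations and $N^{O(\log N)}$ operations.

**Theorem 3.** For every monotone (LCP) with real data, the method of Section 2.5 returns an exact solution, or correctly reports that none exists, in $N^{O(\log N)}$ operations. Consequently, $(m+n)^{O(\log(m+n))}$ operations suffice to find an optimal solution of (P), a multiplier vector and the active set at that solution, or to determine that (P) has no optimal solution.

When $m\gg n$, constraint reduction removes $m$ from the quasi-polynomial factor.

**Corollary 1.** Suppose that $H$ is positive definite, (P) is feasible, and $m,n\ge2$. Then a randomized algorithm solves (P) exactly in an expected
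$$\big(O(mn^2)+n^{O(\log n)}\big)\log m$$
operations, using working sets of at most $6n^2$ constraints.

## 3 Conclusion

An optimal solution of a convex quadratic program, and with it the active set, can be found exactly in a quasi-polynomial number of real operations, regardless of degeneracy and conditioning.

The result is a complexity bound. The constant in the exponent is large, and no numerical experiments are reported. Comparisons of forms use repeated squaring, which can create very long numbers on rational input, so the bound is not asserted for bit operations. Whether a polynomial number of operations suffices is not settled here. The recursion in Procedure LABEL is the only part of the algorithm that is not polynomial.

## Appendix A: Proof of Theorem 1

Consider first the size of the recursion. Each repetition in Steps 2 and 3, except the last one in each step, moves some coordinate. Steps 2, 3 and 5 therefore make at most $288\nu+3$ calls in total. Each of these calls multiplies every product $\alpha_i\beta_i$ by at least $8/7$ and does not increase $w$. The single call in Step 4 keeps the weights and halves $w$.

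The products start at $\nu^{-2}$. A branch of the recursion thus contains $O(\log\nu)$ calls of the first kind, separated by runs of $O(\log R)$ calls of the second kind. The recursion tree has $(\nu\log R)^{O(\log\nu)}$ nodes.

Since $w>R/32$, the loop in SEARCH runs $O(\log R)$ times. All steps are multiples of $1/16$. The widths at which the point moves decrease geometrically along a branch, so all query points have norm $O(R)$.

Now assume Condition LR. Define
$$t^\pm(v)=\max_j\big[\pm(p_j-v_j)\big],\qquad U^\pm(v,r)=\{i:\ \pm(p_i-v_i)\ge t^\pm(v)-r\}.$$
A call LABEL$(u,w,\alpha,\beta)$ is *upper admissible* if
$$t^+(u)\ge12w+\theta\quad\text{and}\quad\alpha(U^+(u,12w))\le1.$$
It is *lower admissible* if
$$t^-(u)\ge12w+\theta\quad\text{and}\quad\beta(U^-(u,12w))\le1.$$

**Lemma 5.** The output of an upper admissible call contains $U^+(u,w)$. The output of a lower admissible call is disjoint from $U^-(u,w)$.

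*Proof.* Use induction on the recursion tree. For $w\le1$, the claims follow from Condition LR. Suppose next that all $\alpha_i\beta_i>1$. Upper admissibility gives $\alpha_i\le1$ on $U^+(u,w)$. Lower admissibility gives $\beta_i\le1$, and hence $\alpha_i>1$, on $U^-(u,w)$. So Step 1 is correct.

In the remaining case, every point $v$ visited has $\|v-u\|\le3w$. For $w'\le w/2$ it follows that
$$t^\pm(v)\ge t^\pm(u)-3w,\qquad U^\pm(v,12w')\subseteq U^\pm(u,12w).\tag{6}$$
Thus a call in Steps 2–4 inherits upper admissibility if it keeps $\alpha$, and lower admissibility if it keeps $\beta$. Let $v^1$ and $v^2$ be the points reached at the ends of Steps 2 and 3.

*The upper claim.* Suppose the call is upper admissible, and let $i\in U^+(u,w)$.

By induction, Step 3 never lowers a coordinate in $U^+(v,w/32)$. So $t^+(v)$ stays constant during that step, and the sets $U^+(v,r)$ can only grow. Since $v^1\ge u$,
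$$p_i-v^2_i\le t^+(v^2)=t^+(v^1)\le t^+(u)\le p_i-u_i+w.$$
Hence $i\notin S^-$. It remains to show that $i\in S^+\cup J''$. Put $W=U^+(v^1,3w/8)$.

Suppose $\alpha(W)\le7/8$. Then the last call in Step 2 is upper admissible, so its output contains an index $j$ attaining $t^+(v^1)$. That coordinate did not move, so $v^1_j=u_j+3w$. Therefore
$$p_i-v^1_i\le t^+(v^1)\le t^+(u)-3w\le p_i-u_i-2w,$$
and $i\in S^+$.

Suppose instead that $\alpha(W)>7/8$. We have $W\subseteq U^+(v^2,w/2)\subseteq J'$ by induction, and $W\subseteq U^+(u,12w)$ by (6). So the part of $U^+(u,12w)$ outside $J'$ has $\alpha$-weight less than $1/8$, and
$$\alpha'(U^+(u,12w))\le\tfrac12+4\cdot\tfrac18=1.$$
The call in Step 5 is upper admissible, and $i\in J''$.

*The lower claim.* Suppose the call is lower admissible, and let $i\in U^-(u,w)$.

Step 2 never raises a coordinate in $U^-(v,w/32)$, so $t^-(v^1)=t^-(u)$. This gives $v^1_i\le u_i+w$, and hence $i\notin S^+$. Put $W=U^-(v^2,3w/8)$.

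If $\beta(W)\le7/8$, the last call in Step 3 is lower admissible. An index $j$ attaining $t^-(v^2)$ then lies outside its output, so $v^2_j=u_j-3w$. It follows that $t^-(v^2)\le t^-(u)-3w$. Thus $v^2_i\le u_i-2w$ and $i\in S^-$.

If $\beta(W)>7/8$, note that $W$ is disjoint from $J'$ by induction and lies in $U^-(u,12w)$ by (6). As before, $\beta'(U^-(u,12w))\le1$, so $i\notin J''$.

In both cases $i$ is absent from the output. ∎

Finally, SEARCH maintains $\|p-u\|\le R$. Its initial weights have total 1. If $p_i-u_i>R-w$, then $t^+(u)>R-w\ge12w+\theta$ and $i\in U^+(u,w)$, so $u_i$ increases. If $p_i-u_i\le R-w$, either move leaves $p_i-u_i\le R-w/2$. The argument for $u_i-p_i$ is symmetric. The loop ends with $R<16\theta$. ∎

## Appendix B: Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Lemma 4.** This is the decomposition of [11], stopped at unit scale. It uses the following result of [20]: given $\alpha\in\mathbb Q^k$ and rational $\delta\in(0,1)$, one can find in polynomial time an integer $1\le d\le2^{k^2}\delta^{-k}$ and a vector $v\in\mathbb Z^k$ with $\|d\alpha-v\|\le\delta$.

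Put $\varepsilon=1/(12CK)$ and $Q=2^{k^2}(2/\varepsilon)^k$. Start with the residual $g'=g$, and let $\Gamma=\|g'\|$ at each stage. Stop if $\Gamma=0$.

Otherwise approximate $g'/\Gamma$ within $\varepsilon/(2Q)$ by comparisons of forms, and apply the quoted result with $\delta=\varepsilon/2$. With $\gamma=\Gamma/d$, this gives $\|g'-\gamma v\|\le\varepsilon\gamma$ and $\|v\|=d$. If $\gamma<1/\varepsilon$, stop. Otherwise record $\gamma_l=\gamma$, $v^l=v$ and $h_l=Cd$, and replace $g'$ by $g'-\gamma v$.

Zero coordinates of the residual stay zero, and a largest coordinate becomes zero. So at most $k$ steps are recorded, and all coefficients keep polynomial bit length. At termination $\Gamma\le Q/\varepsilon$. Put $\gamma_r=1$ and $h_r=\lceil C(\Gamma+1)\rceil$.

Between recorded steps, $h_{l+1}\gamma_{l+1}\le C\varepsilon\gamma_l$. If $r>1$, then $\max\{1,\Gamma\}\le\varepsilon\gamma_{r-1}$, so $h_r\le3C\varepsilon\gamma_{r-1}$. This proves (i). For (ii), write
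$$a^Tg+e=\sum_{l<r}(a^Tv^l)\gamma_l+(a^Tg'+e)$$
and round the last term to an integer. ∎

The next lemma describes what a chart says about the central path.

**Lemma 6.** (i) If $\|y-\xi(\ell)\|\le17\theta$, the attempt at $(\ell,y)$ succeeds.

(ii) A chart at level $\ell$ has floor $\ell_{\min}\le\ell$, and its arc lengths are of the form $\pm\log|T_{jk}|+O(N)$. For every real $\ell'\in[\ell_{\min},\ell]$, each $\xi_j(\ell')$ is within $O(\log N)$ of half an integer combination of $\ell'$ and the arc lengths, with coefficients of 1-norm $O(N)$.

(iii) A terminal chart yields an exact solution of (LCP) in polynomially many operations.

*Proof.* (i) The replacement of $y_{j+N}$ preserves the error bound. The scaled vector $\zeta=(1,(2^{-y_j}z_j(\ell))_j)$ has entries in $[2/\kappa,\kappa/2]$ and satisfies $\tilde T\zeta_B=\zeta$. Since $\|\bar T\zeta_B-\zeta\|\le(N+1)\eta\kappa/2\le1/\kappa$, the linear program is feasible.

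Two observations serve the other parts. First, $\|\pi\|\le\kappa$, because the rows of $\bar T$ in $B$ form the identity. Second, if $y'$ satisfies (4), the choice of $\eta$ shows that the vector $v(y')=T\,(2^{y'_k}\pi_k)_{k\in B}\in V$ obeys
$$\frac1{2\kappa}\le2^{-y'_j}v_j(y')\le2\kappa\qquad(j=0,\dots,2N).\tag{7}$$

(ii) The positive bounds that (4) places on $|T_{jk}|2^{y'_k-y'_j}$ are multiples of $\eta$ and are at most $2^{O(N)}$. This gives the stated form of the arc lengths.

The scaling at which the chart was made, extended by $y_{\bar0}=\ell$, satisfies all arc constraints. Hence the graph has no negative cycle, and $\ell_{\min}\le\ell$. Every path from 0 to $\bar0$ also has length at least $\ell$.

Add an arc $0\to\bar0$ of length $\ell'$ and an arc $\bar0\to0$ of length $-\ell'$. For $\ell'\in[\ell_{\min},\ell]$ there is still no negative cycle. Shortest-path potentials give a solution $\hat y$ with $\hat y_0=0$ and $\hat y_{\bar0}=\ell'$, each of whose entries is a difference of two simple-path lengths. The graph is symmetric, so $j\mapsto\ell'-\hat y_{\bar j}$ is another solution. Their average
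$$y'_j=\tfrac12(\hat y_j+\ell'-\hat y_{\bar j})$$
satisfies (4), $y'_0=0$ and $y'_j+y'_{\bar j}=\ell'$.

By (7), dividing $v(y')$ by its coordinate 0 gives a feasible $z$ with $|\log z_j-y'_j|\le2\log2\kappa$. Lemma 1(i) now gives $|\xi_j(\ell')-y'_j|=O(\log N)$.

(iii) Let $Z$ be the set of vertices reachable from $\bar0$, so that $0\notin Z$. Put
$$\chi_j=\tfrac12\big(1+\mathbf 1_Z(j)-\mathbf 1_Z(\bar j)\big).$$
Then $\chi\ge0$, $\chi_0=0$ and $\chi_j+\chi_{\bar j}=1$. Also $\chi_k\ge\chi_j$ on every arc $j\to k$.

The constraints (4) bound the ratios $2^{y'_k}/2^{y'_j}$ by computable real numbers, and they are consistent. The Bellman–Ford method, run multiplicatively, therefore finds actual positive numbers $2^{y'_j}$ that satisfy them. The vector $y'-t\chi$ then satisfies (4) for all $t\ge0$.

As $t\to\infty$, $v(y'-t\chi)$ tends to a vector $v^*\in V$. It is computed from the formula for $v(y')$ by setting to zero the terms with $\chi_k>0$. By (7), $v^*_j>0$ if $\chi_j=0$, and $v^*_j=0$ otherwise. Thus $v^*_0>0$, and at least one member of each complementary pair vanishes. Dividing by $v^*_0$ gives a solution. ∎

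**Lemma 7.** Let $C\ge16\theta$. Procedure PROBE$(\ell;g,C)$ uses $N^{O(\log N)}$ operations. It succeeds if every $\xi_j(\ell)$ lies in $\Sigma(\frac12(g,\ell),C)$.

*Proof.* Since $\log R$ is polynomial, the operation count follows from Theorem 1.

Under the hypothesis, choose $t^j\in\mathcal B_1$ such that $P_j:=\operatorname{val}(t^j)$ is within 1 of $\xi_j(\ell)$. Put $p_j=\operatorname{code}(t^j)$ and $t^0=0$. For an integer $e$ with $|e|\le C$, the vector $t^i-t^j+(0,\dots,0,e)$ lies in $\mathcal B_3$. So (2) and (3) give
$$p_i-p_j+e\ge u_i-u_j\quad\Longrightarrow\quad P_i-P_j+e\ge y_i(u)-y_j(u).\tag{8}$$

Suppose that $i$ meets the hypothesis of Condition LR(i) for $p$. Apply (8) with $e=1$ and $j\ge1$, and then with $e=-\theta$ and $j=0$. In the notation of Proposition 1, this yields $\zeta_i\ge\frac18\max_j\zeta_j$ and $\zeta_i\ge2^{\theta-1}$. Hence $i\in J(u)$.

Under the hypothesis of Condition LR(ii), the same argument with the indices exchanged gives $\zeta_i\le8\min_j\zeta_j$ and $\zeta_i\le2^{1-\theta}\le1/(4N)$. Hence $i\notin J(u)$.

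Condition LR therefore holds, and the output of SEARCH satisfies $\|u-p\|\le16\theta$. Applying (8) with $e=16\theta$ to the pairs $(i,0)$ and $(0,i)$ gives $\|y(u)-\xi(\ell)\|\le16\theta+1$. Lemma 6(i) completes the proof. ∎

Say that a list $g$ *spans* a real number if that number is within 1 of $a^Tg$ for some $a\in\{-1,0,1\}^k$. The next lemma applies to polynomials a counting principle related to a lemma of Goemans (see [23]).

**Lemma 8.** Let $X$ be a real matrix with at most $P$ rows and $P$ columns, where $P\ge2$. Let $\Delta_1/\Delta'_1,\dots,\Delta_r/\Delta'_r$ be quotients of nonzero subdeterminants of $X$. Suppose that no $\log|\Delta_t/\Delta'_t|$ is spanned by the preceding ones. Then $r=O(P^2\log P)$.

*Proof.* For $I\subseteq\{1,\dots,r\}$, regard
$$F_I=\prod_{t\in I}\Delta_t\prod_{t\notin I}\Delta'_t$$
as a polynomial in the matrix entries. It has degree at most $rP$, and its coefficients are integers of modulus at most $(P!)^r$.

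For $I\ne I'$, consider the largest index in their symmetric difference. The hypothesis shows that $|F_I(X)|$ and $|F_{I'}(X)|$ differ by a factor greater than 2. Each of these moduli therefore exceeds the sum of all smaller ones. Consequently the $2^{2^r}$ subset sums of the polynomials $F_I$ are distinct.

Each subset sum is determined by at most $(rP+1)^{P^2}$ integer coefficients of modulus at most $2^r(P!)^r$. Hence
$$2^r\le(rP+1)^{P^2}\log\big(2^{r+1}(P!)^r+1\big),$$
which forces $r=O(P^2\log P)$. ∎

**Proof of Theorem 2.** The key claim is that a nonterminal chart found in Step 2 has a nonzero entry $T_{jk}$ such that $\log|T_{jk}|$ is not spanned by the current list $g$.

Suppose otherwise. By Lemma 6(ii), every arc length lies in $\Sigma(g,O(N+k))$. The floor $\ell_{\min}\le\ell_a$ is minus a sum of at most $2N+1$ arc lengths. For large enough $C_0$, it follows that $\ell_{\min}-2\in\Sigma(g,C)$.

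The ruler of Step 1 therefore has a value in $[\ell_{\min}-3,\ell_{\min}-1]$, and this value is below $\ell_a$. By adjacency,
$$\ell_{\min}-3\le\ell_b<\ell_a.$$
So $\ell_b$ is finite and is within 3 of some $\ell'\in[\ell_{\min},\ell_a]$. For large enough $C_0$, Lemmas 6(ii) and 1(ii) place every $\xi_j(\ell_b)$ in $\Sigma(\frac12(g,\ell_b),C)$. By Lemma 7, PROBE succeeds at $\ell_b$. This contradiction proves the claim.

By Cramer's rule, each nonzero $T_{jk}$ is, up to sign, a quotient of subdeterminants of one fixed basis matrix of $V$. Choose one unspanned entry from each iteration that does not stop. Lemma 8 bounds the number of these iterations by $O(N^2\log N)$. The choice is made only in the analysis; the algorithm never tests spanning.

The list $g$ thus has polynomial length. It consists of logarithms of stored numbers, so coefficient sizes do not accumulate across iterations. Each iteration makes polynomially many calls to PROBE. The operation count follows from Lemma 7, and the output is a solution by Lemma 6(iii). ∎

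**Proof of Theorem 3.** Suppose that (LCP) has a solution $z^*$. For every $\Lambda>\mathbf 1^T(z^*)'$, it extends to a solution of (5) with $\phi^*=0$ and $\psi^*>0$. Apply monotonicity to this solution and any other solution of (5). All cross products are nonnegative and their sum is nonpositive, so $\phi\psi^*=0$. Thus every solution of (5) has $\phi=0$ for large $\Lambda$.

The method reports that there is no solution only after finding a kernel vector $\delta\ge0$ with $\delta_\Lambda>0$. Its support lies within that of a solution of (5) with $\phi>0$. Adding multiples of $\delta$ to that solution preserves complementarity, and gives solutions with $\phi>0$ for arbitrarily large $\Lambda$. The report is therefore correct.

Each value $\Lambda'$ is, up to sign, a quotient of subdeterminants of the augmented matrix of the equations (5), with $\Lambda$ treated as a variable. That matrix is fixed. The successive values of $\log\Lambda'$ are at least 2 and at least triple each time, so none is spanned by its predecessors. By Lemma 8 there are $O(N^2\log N)$ restarts. Theorem 2 bounds the cost of each.

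The statement about (P) follows from the reduction in Section 1. ∎

**Proof of Corollary 1.** Every problem obtained from (P) by dropping constraints has a unique solution. By the KKT conditions and Carathéodory's theorem, that solution is determined by at most $n$ constraints. So (P) is an LP-type problem of combinatorial dimension at most $n$.

Clarkson's reweighting scheme [7, 13] solves such a problem in an expected $O(n\log m)$ rounds. Each round solves one subproblem with at most $6n^2$ constraints and tests its solution against all $m$ constraints. By Theorem 3, a round costs $n^{O(\log n)}+O(mn)$ operations. ∎
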